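# Hessian-Aided Error Compensation Stops Communicating: Sharp Bounds on the Total Number of Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error compensation is usually judged by the accuracy that it attains. We ask how much it transmits over an entire, infinitely long run. With a threshold compressor, classical error compensation can transmit forever, even on a scalar quadratic. We show that the Hessian-aided scheme of Khirirat, Magnússon and Johansson falls silent on every convex quadratic problem. Let $r$ be the initial distance to the solution divided by the entrywise resolution of the method. The worst-case total number of transmitted entries is then $(16/\pi^2+o(1))\,r^2\ln^2 r$, uniformly over dimensions, condition numbers and step-sizes up to $1/L$. In contrast, every deterministic method that only sees values, gradients and Hessian diagonals at its iterates needs $\Omega(d)$ transmissions in dimension $d$, already for constant $r$. We also determine the worst case for each dimension and condition number $\kappa$, up to constant factors. Ill-conditioning costs a factor of order at most $(\ln\ln\kappa)^2$ on quadratics. For exact compensation on general strongly convex problems, the worst-case factor is of order $\sqrt{\ln\kappa}$.

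## I. Introduction

When an optimization algorithm runs on several machines, exchanging gradients can cost more than computing them. A simple remedy is to send only those entries that exceed a threshold, and to store the rest for later iterations [2], [3]. This use of memory is called error compensation.

Its convergence is now well understood, both for contractive compressors [4], [7] and for compressors with bounded error [1], [5], [6]. Khirirat, Magnússon and Johansson [1] proposed to multiply the stored error by $I-\gamma H$, where $H$ is the Hessian and $\gamma$ the step-size. They proved that errors then do not accumulate on quadratic problems. Lin, Kostina and Hassibi [8] obtained the same property on general problems by evaluating the gradient at a shifted point, and derived sharp convergence rates for a fixed number of bits per iteration.

A threshold compressor, however, sends a variable number of entries per iteration, possibly none. The analyses in [1], [5], [6] bound the number of iterations. The only communication bound that they imply is $d$ entries for each of them, which grows with the dimension, the condition number and the length of the run.

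Our goal is to count the transmissions themselves. We prove that their total number under Hessian-aided compensation is bounded in terms of the relative resolution alone, and we find the sharp leading constant (Theorem 2). No such bound is possible for the identity, diagonal and BFGS variants considered in [1] (Theorem 1). We then give the exact order for every dimension and condition number (Theorem 3), and treat strongly convex problems (Theorem 4) and multiple workers with a common Hessian (Theorem 5).

The closest quantitative result that we know is the path length bound of Gupta, Balakrishnan and Ramdas [9], which we discuss in Remark 1. Our proofs draw on the Rademacher–Menshov theorem and Menshov's example [11], and on the variational form of that theorem due to Lewko and Lewko [10]. The idea that Jacobian information can suppress quantization-induced oscillations also appears in quantized-state integration of differential equations [13].

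**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|v\|_0$ for the number of nonzero entries of $v$. The $j$th entry of $v$ is $v_j$ or $[v]_j$, and $\chi_j$ is the $j$th unit vector. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For an $L$-smooth and $\mu$-strongly convex function on $\mathbb R^d$ we set
$$\kappa=L/\mu,\qquad m=1+\ln\kappa,\qquad D=\sqrt{d\min\{d,m\}}.$$
Throughout, $0<\gamma\le 1/L$.

## II. Motivation and Preliminary Results

### A. Full Gradient Communication

We mainly consider the full gradient architecture of [1], in which one node sends the gradient of $f$ to the nodes that apply the decision $x^k$. Dual decomposition is the standard example. There $x^k$ is a price vector, which the users need at all times, and the gradient is measured at the prices actually in force.

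Starting from $e^0=0$, the error-compensated method is
$$
v^k=\nabla f(x^k)+A^ke^k,\qquad x^{k+1}=x^k-\gamma Q(v^k),\qquad e^{k+1}=v^k-Q(v^k). \tag{1}
$$
Direct compression has $A^k=0$, classical compensation has $A^k=I$, and Hessian-aided compensation has $A^k=I-\gamma\nabla^2f(x^k)$. We study the **total number of transmissions**
$$N=\sum_{k=0}^\infty\|Q(v^k)\|_0 .$$

### B. Gradient Compression

**Definition 1.** The map $Q$ is a *$\Delta$-threshold compressor* if it applies to each entry a scalar function, also written $Q$, with
$$Q(t)=0\ \text{ if }|t|<\Delta,\qquad |Q(t)-t|\le\min\{\Delta/2,\ |t|-\Delta\}\ \text{ if }|t|\ge\Delta .$$

One example is the hard-threshold sparsifier [5], which keeps the entries of magnitude at least $\Delta$. Another is *dead-zone rounding*, which rounds those entries to the nearest multiple of $\Delta$. Every $\Delta$-threshold compressor is an $\epsilon$-compressor in the sense of [1], with $\epsilon=\sqrt d\,\Delta$.

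We call $\lambda=\gamma\Delta$ the *resolution*, and assume that a minimizer $x^\star$ satisfies
$$\|x^0-x^\star\|\le R=r\lambda,\qquad r\ge3 .$$
The vector $x^0-x^\star$ may have $\lfloor r^2/4\rfloor$ entries equal to $2\lambda$. Hence, even a sender that knows $x^\star$ needs $\Omega(r^2)$ transmissions to reach entrywise accuracy $\lambda$.

To count transmissions we use the virtual iterates $y^k=x^k-\gamma e^k$, as in [1], [4]. For a sequence $y$, define
$$
V_M(y)=\sup\sum_a\big|y^{t_a}_{j_a}-y^{s_a}_{j_a}\big| . \tag{2}
$$
The supremum is over families of at most $M$ triples $(j_a,s_a,t_a)$ with $s_a<t_a$, such that the intervals $[s_a,t_a)$ belonging to the same coordinate are disjoint.

**Lemma 1.** *For any choice of the terms $A^ke^k$, the method (1) with a $\Delta$-threshold compressor has the following properties.*

*a) $\|x^k-y^k\|_\infty<\lambda$ for all $k$. In particular, if $|y_j^t-y_j^s|\ge2\lambda$, then entry $j$ is transmitted at some iteration in $[s,t)$.*

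*b) $M\lambda\le V_M(y)$ for every integer $M\le N$.*

*Proof.* See Appendix A.

## III. The Limits of Compensation without the Hessian

### A. Scalar Compensation

Schemes with $A^k=\alpha I$ either transmit forever or lose a factor of order $\kappa$ in accuracy.

**Example 1.** Let $f(x)=hx^2/2$ and $A^k=\alpha\in[0,1]$, and use dead-zone rounding. If the method falls silent at $x$, then $e^{k+1}=hx+\alpha e^k$ stays below $\Delta$ in magnitude. This forces $h|x|\le(1-\alpha)\Delta$.

For $h=L$ and $x^0=\lambda/2$, all iterates lie in $\lambda/2+\lambda\mathbb Z$. Therefore $N=\infty$ whenever $1-\alpha<\gamma L/2$, which includes classical compensation.

If instead $1-\alpha\ge\gamma L/2$, take $h=\mu$ and any $|x^0|<\kappa\lambda/2$. By induction, $|v^k|\le\mu|x^0|/(1-\alpha)<\Delta$ for all $k$, so the method never moves.

### B. Diagonal and Quasi-Newton Compensation: Lower Bound

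Call a method *local* if it is deterministic, starts at $x^0=0$, and computes $x^{k+1}$ from the values, gradients and Hessian diagonals of $f$ at $x^0,\dots,x^k$. This class contains direct compression and the identity, diagonal and BFGS compensation schemes of [1], with any deterministic compressor.

**Theorem 1.** *Let $d\ge4$. Suppose that a local method attains $\limsup_k\|x^k-x^\star\|_\infty\le R/150$ on every quadratic problem with $\frac12I\preceq H\preceq\frac32I$ and $\|x^\star\|\le R$. Then, on one of these problems, it changes at least $(d-1)/2$ different entries of the iterate.*

*Proof.* See Appendix B.

We show next that the full Hessian gives the same accuracy with a number of transmissions bounded by an absolute constant.

## IV. Total Communication of Hessian-Aided Compensation

### A. Quadratic Problems

Let $f$ be quadratic with Hessian $H$, and let $A^k=I-\gamma H$. Then $v^k=\nabla f(y^k)+e^k$, and so
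$$y^{k+1}=y^k-\gamma\nabla f(y^k),\qquad y^0=x^0 . \tag{3}$$
This is the identity found in [1]. By Lemma 1, every entry of $x^k$ stays within $\lambda$ of uncompressed gradient descent. Our main result gives the cost of this tracking.

**Theorem 2.** *Consider (1) with $A^k=I-\gamma H$ and any $\Delta$-threshold compressor.*

*a) (upper bound) On every quadratic problem with $0\preceq H\preceq LI$, in every dimension,*
$$N\le\frac{16}{\pi^2}\,r^2\,(\ln r+\ln\ln r+C)^2 .$$

*b) (lower bound) As $r\to\infty$, there are quadratic problems with $0\prec H\preceq LI$ on which*
$$N\ge\Big(\frac{16}{\pi^2}-o(1)\Big)\,r^2\ln^2r .$$

*Proof.* See Appendix C.

In particular, $x^k$ is eventually constant, and its final value is entrywise within $\lambda$ of a minimizer. Following the whole trajectory costs only a factor of order $\ln^2r$ more than the worst-case cost of sending its end point. This holds however slowly gradient descent converges.

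The next theorem describes all regimes of the three parameters.

**Theorem 3.** *In the setting of Theorem 2, fix $d$ and $0<\mu\le L$, and define*
$$
\Psi=\begin{cases}r^2\ln^2\big(1+\min\{r,\ m,\ D/r\}\big)&\text{if } r\le D,\\[2pt] rD&\text{if } r>D.\end{cases}
$$

*a) Every quadratic problem on $\mathbb R^d$ with $\mu I\preceq H\preceq LI$ has $N\le C\Psi$.*

*b) If $\gamma L\le\min\{1,D/r\}$, then one of these problems has $N\ge c\Psi$.*

*Proof.* See Appendix D.

In high dimension the worst case is thus of order $r^2\ln^2(1+\min\{r,m\})$, so the condition number enters only through a double logarithm. The step-size condition in b) is an additional restriction only when $r>D$.

**Remark 1 (Comparison to existing bounds).** Gradient descent on a quadratic has path length $O(R\sqrt{\min\{d,m\}})$ [9]. Combined with Lemma 1, this gives $N\le CrD$. Theorem 3 shows that this estimate is sharp only when $r$ is at least of order $D$. For fixed $r$, it is too large by a factor of order at least $\sqrt d$.

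The inequality of [10], applied to the eigenvectors of $H$ as in Lemma 3 below, would give $N\le Cr^2\ln^2(1+d)$. The dimension disappears from Theorem 2 because $N$ transmissions involve at most $2N$ time instants. The constant $16/\pi^2$ requires a sharper inequality and a new extremal example.

### B. Strongly Convex Problems

For general $f$, the identity (3) is preserved by the *secant compensation*
$$A^ke^k=e^k+\nabla f(x^k-\gamma e^k)-\nabla f(x^k), \tag{4}$$
which is the differential quantization rule of [8]. Hessian-aided compensation is its linearization, and the two agree on quadratics.

**Theorem 4.** *Consider (1) with a $\Delta$-threshold compressor on $L$-smooth and $\mu$-strongly convex functions.*

*a) With the compensation (4), $N\le C\,r\min\{r,\sqrt d\}\sqrt m$.*

*b) The same bound holds with $A^k=I-\gamma\nabla^2f(x^k)$, provided that $\nabla^2f$ is $L_H$-Lipschitz and $2L_Hd\lambda\le\mu$. Every entry of $x^k$ then stays within $5\lambda/4$ of gradient descent.*

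*c) For all $r$, $\mu$ and $L$, there is a problem of dimension $O(r^2\sqrt m)$ on which the compensation (4) has $N\ge c\,r^2\sqrt m$.*

*Proof.* See Appendix E.

A dimension-free bound therefore survives under exact compensation, but a bound free of $\kappa$ does not. The example in c) is a quantitative, finite-dimensional version of Baillon's gradient flow that converges weakly but not strongly [14].

### C. Partial Gradient Communication

For $f=\frac1n\sum_if_i$ with a common Hessian $H$, the method of [1] starts from $e_i^0=0$ and reads
$$
v_i^k=\nabla f_i(x^k)+(I-\gamma H)e_i^k,\qquad x^{k+1}=x^k-\frac\gamma n\sum_{i=1}^nQ(v_i^k),\qquad e_i^{k+1}=v_i^k-Q(v_i^k). \tag{5}
$$
Now $N$ counts the transmissions of all workers. Whether it is finite depends on how much the workers disagree.

**Theorem 5.** *Consider (5) with a $\Delta$-threshold compressor and $f_i(x)=\frac12(x-x_i^\star)^TH(x-x_i^\star)$, where $0\prec H\preceq LI$. Assume that $\frac1n\sum_i\|x^0-x_i^\star\|^2\le r^2\lambda^2$, and let $\zeta=\max_i\|x_i^\star-x^\star\|_\infty$.*

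*a) If $\zeta\le\lambda/8$, then $N\le Cn\,r^2\ln^2r$.*

*b) If $\zeta>2\lambda$, then $N=\infty$.*

*Proof.* See Appendix F.

The order in a) is attained by $n$ identical workers, by Theorem 2-b).

### D. Algorithm Complexity

The sender needs one Hessian-vector product per iteration. On quadratics with dead-zone rounding, each transmitted value in (1) is $\Delta$ times an integer of magnitude at most $r+2$. In a synchronous system where silence is free, the entire run therefore uses $O(r^2\ln^2r\cdot\ln(dr))$ bits.

Independence of the dimension refers to a fixed entrywise resolution. The corresponding Euclidean guarantee is $\sqrt d\,\lambda=\gamma\epsilon$, as in [1].

## V. Conclusion

We determined how much Hessian-aided error compensation transmits in total. On quadratic problems, the worst case is $(16/\pi^2+o(1))r^2\ln^2r$ entries over all dimensions and condition numbers. Deterministic diagonal and quasi-Newton approximations cannot match this at the same entrywise accuracy.

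Our upper bounds use exact gradients, a compressor with a dead zone, and $\gamma\le1/L$. Stochastic gradients and workers with different Hessians are natural directions for future work.

## Appendix A. Useful Lemmas

*Proof of Lemma 1.* Part a) holds because $\|e^k\|_\infty<\Delta$.

For b), note that (1) gives $\gamma v^k=x^k-y^{k+1}$. Take the first $M$ transmissions. Suppose that those of entry $j$ occur at iterations $t_1-1<t_2-1<\cdots$. Set $t_0=0$ and $\rho_a=|x_j^{t_a}-y_j^{t_a}|$, so that $\rho_0=0$. By Definition 1,
$$\rho_a\le|x_j^{t_{a-1}}-y_j^{t_a}|-\lambda\le\rho_{a-1}+|y_j^{t_a}-y_j^{t_{a-1}}|-\lambda .$$
Summing over $a$ and $j$ proves the claim. ∎

With $q$ in place of $T$ and an unspecified leading constant, the logarithmic bound in the next lemma follows from [10].

**Lemma 2.** *Let $w_1,\dots,w_q\in\mathbb R^d$ be orthogonal with $\sum_l\|w_l\|^2\le R^2$, and let $S^l=w_1+\dots+w_l$ for $0\le l\le q$. With $T=\max\{1,\min\{q,dq/M\}\}$,*
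$$V_M(S)\le R\min\Big\{\sqrt{dq},\ \frac2\pi\sqrt M\,(\ln T+C)\Big\}. \tag{6}$$

*Proof.* A sum in (2) can be written as $\Sigma=\sum_{j,l}\sigma_j(l)[w_l]_j$. Here each $\sigma_j:\mathbb Z\to\{0,\pm1\}$ is a signed sum of indicators of disjoint subintervals of $\{1,\dots,q\}$, and there are at most $M$ intervals in all. Hence
$$\sum_j\|\sigma_j\|^2\le q\min\{d,M\}\le MT,$$
and the Cauchy–Schwarz inequality gives $\Sigma\le R\sqrt{dq}$.

A shift by $t\ge1$ changes the indicator of an interval by at most $2t$ in $\ell_1$ norm. Since $|\sigma_j(l+t)-\sigma_j(l)|\le2$, we obtain
$$\sum_j\|\sigma_j(\cdot+t)-\sigma_j\|^2\le4M\min\{t,T\}. \tag{7}$$

Let $\hat w(\xi)=\sum_lw_le^{\mathrm il\xi}$, and define $\hat\sigma(\xi)\in\mathbb C^d$ likewise. Write $\langle\cdot\rangle$ for the mean over $\xi\in[-\pi,\pi]$, and set $\psi(\xi)=2|\sin(\xi/2)|+1/T$. Orthogonality gives $\|\hat w(\xi)\|\le R$ for every $\xi$. By Parseval's identity and the Cauchy–Schwarz inequality,
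$$\Sigma\le R\,\langle\|\hat\sigma\|\rangle\le R\,\langle1/\psi\rangle^{1/2}\,\langle\psi\|\hat\sigma\|^2\rangle^{1/2}.$$
Splitting the integral at $|\xi|=1/T$ gives
$$\langle1/\psi\rangle\le\frac1\pi\Big(1+\ln\cot\frac1{4T}\Big)\le\frac1\pi(\ln T+C).$$
The Fourier series of $|\sin|$ can be written as
$$2|\sin(\xi/2)|=\frac4\pi\sum_{t\ge1}\frac{|1-e^{\mathrm it\xi}|^2}{4t^2-1}.$$
Together with (7), it gives
$$\langle\psi\|\hat\sigma\|^2\rangle\le M+\frac{16M}\pi\sum_{t\ge1}\frac{\min\{t,T\}}{4t^2-1}\le\frac{4M}\pi(\ln T+C).$$
Multiplying the two estimates completes the proof. ∎

**Lemma 3.** *Let $y$ satisfy (3) for a quadratic with $0\preceq H\preceq LI$. Consider a sum in (2) whose times $s_a,t_a$ all lie in a finite set $\mathcal K$. This sum is at most the right-hand side of (6) with $q=\min\{|\mathcal K|,d\}$.*

*Proof.* The eigenvalues $a$ of $I-\gamma H$ lie in $[0,1]$. Let $\Pi_{k,\theta}$ be the orthogonal projection onto the span of the eigenvectors with $a^k>\theta$, where $0^0=1$. Then
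$$y^k-x^\star=\int_0^1\Pi_{k,\theta}(x^0-x^\star)\,d\theta .$$
For fixed $\theta$, these projections decrease with $k$. The increments of the integrand between consecutive elements of $\mathcal K$ are therefore orthogonal, and their squared norms sum to at most $R^2$. At most $q$ of them are nonzero. Apply Lemma 2 to the nonzero increments, and integrate over $\theta$ using the triangle inequality. ∎

The next lemma is a discrete form of a classical energy estimate for convex gradient flows [15].

**Lemma 4.** *Let $y$ satisfy (3), where $f$ is $L$-smooth and $\mu$-strongly convex. The iterations can be partitioned into at most $Cm$ intervals $B$ such that*
$$\sum_B\Big(\sum_{k\in B}\|y^{k+1}-y^k\|\Big)^2\le6R^2 .$$

*Proof.* Put $\delta_k=\|y^{k+1}-y^k\|$ and $F_k=f(y^k)-f(x^\star)$. We use the standard inequalities
$$\delta_k^2\le2\gamma(F_k-F_{k+1}),\qquad2\gamma F_{k+1}\le\|y^k-x^\star\|^2-\|y^{k+1}-x^\star\|^2,\qquad\delta_k\le\gamma L(1-\gamma\mu)^kR .$$
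The first two give $\sum_kk\delta_k^2\le2\gamma\sum_{k\ge1}F_k\le R^2$.

Let $K=\lceil1/(\gamma L)\rceil$ and $p=\lceil2\log_2\kappa\rceil$. Use the intervals $[0,K)$, $[2^lK,2^{l+1}K)$ for $0\le l<p$, and $[2^pK,\infty)$. On the first interval, $\sum\delta_k\le2R$. On each middle interval, $(\sum\delta_k)^2\le\sum k\delta_k^2$ by the Cauchy–Schwarz inequality. On the last one, $\sum\delta_k\le\kappa e^{-\kappa}R\le R$. ∎

For the lower bounds we use geometrically spaced eigenvalues, together with a version of the Hilbert matrix behind Menshov's example [11].

**Lemma 5.** *Let $w_1,\dots,w_K$ be orthogonal and nonzero, and let $\omega\ge2$ and $0<L'\le L$. Let $Hw_l=L'\omega^{2-2l}w_l$, with $H=L'I$ on the orthogonal complement, and let $x^0=0$ and $x^\star=\sum_lw_l$. Then there are times $0=k_0<k_1<\dots<k_K$ such that the iterates (3) satisfy*
$$\Big|y_j^{k_l}-\sum_{i\le l}[w_i]_j\Big|\le\frac4\omega\max_i|[w_i]_j|\qquad\text{for all }j,l.$$

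*Proof.* We have $y^k=\sum_i(1-a_i^k)w_i$ with $a_i=1-\gamma L'\omega^{2-2i}$. For $l\ge1$, take $k_l=\lceil\omega^{2l-1}/(\gamma L')\rceil$. Then
$$a_i^{k_l}\le\exp(-\omega^{2(l-i)+1})\le\omega^{-2(l-i)-1}\quad(i\le l),$$
$$1-a_i^{k_l}\le k_l(1-a_i)\le2\omega^{-2(i-l)+1}\quad(i>l).$$
These bounds sum to at most $3\omega^{-1}/(1-\omega^{-2})\le4/\omega$. ∎

**Lemma 6.** *The $q\times q$ matrix with entries $U_{jl}=1/\big(q\sin\frac{\pi(j-l+1/2)}q\big)$ is orthogonal, and*
$$\sum_{l\le j}U_{jl}\ge\frac1\pi\ln(2j+1).$$
*If $0<\eta<1/2$ and $\eta q\le j\le(1-\eta)q$, then $\big|\sum_{l=1}^qU_{jl}\big|\le1/\eta$.*

*Proof.* The rows have unit norm by the identity $\sum_{l=1}^q\csc^2(t+\pi l/q)=q^2\csc^2(qt)$. Distinct rows are orthogonal because $\csc\alpha\csc\beta=(\cot\alpha-\cot\beta)/\sin(\beta-\alpha)$ and the cotangent has period $\pi$.

Let $g_i=1/\big(q\sin\frac{\pi(i+1/2)}q\big)$, so that $g_i\ge1/(\pi(i+1/2))$ for $0\le i<q$. The partial sum equals $\sum_{0\le i<j}g_i\ge\frac1\pi\ln(2j+1)$. The full sum equals $\sum_{0\le i<j}g_i-\sum_{0\le i<q-j}g_i$. At most $q$ terms survive the cancellation, and each is at most $1/(q\sin\pi\eta)\le1/(q\eta)$. ∎

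Below, $U_l$ and $W_i$ denote columns of the matrices $U$ and $W$.

## Appendix B. Proof of Theorem 1

Let $u=(0,1,\dots,1)^T/\sqrt{d-1}$ and
$$f_0(x)=\tfrac12x^T\big(I+\tfrac14(\chi_1u^T+u\chi_1^T)\big)x-\tfrac R2u^Tx .$$
Suppose that the method changes fewer than $(d-1)/2$ entries on $f_0$. The set $S\subseteq\{2,\dots,d\}$ of entries that always remain zero then has $|S|>(d-1)/2$, and hence $|S|\ge2$.

Let $E_{jl}=1/(|S|-1)$ for distinct $j,l\in S$, and $E_{jl}=0$ otherwise. Put $f_1(x)=f_0(x)+\frac18x^TEx$. Since $\|E\|=1$, both Hessians lie between $\frac12I$ and $\frac32I$, and both minimizers have norm at most $R$.

At every point that vanishes on $S$, the two functions have the same value, gradient and Hessian diagonal. By induction, the method produces the same iterates on both.

Solving the optimality conditions gives $x_1^\star=-2\sigma R/(16-\sigma)$. Here $\sigma=1$ for $f_0$, and $\sigma=1-|S|/(5(d-1))\le0.9$ for $f_1$. The two values of $x_1^\star$ differ by more than $0.014R>2R/150$. Thus the method misses the required accuracy on one of the two problems, a contradiction. ∎

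## Appendix C. Proof of Theorem 2

### A. Proof of Theorem 2-a)

Let $1\le M\le N$ be an integer. A sum in (2) involves at most $2M$ times, so Lemmas 1 and 3 give
$$M\lambda\le\frac2\pi R\sqrt M\,(\ln(2M)+C).$$
With $s=\sqrt M$, this reads $s\le\frac4\pi r(\ln s+C)$. Since $\ln s\le\sqrt s$, we first get $s\le Cr^2$. Substituting back gives $s\le Cr\ln r$, and substituting once more gives $s\le\frac4\pi r(\ln r+\ln\ln r+C)$. Hence $N$ is finite and satisfies the stated bound. ∎

### B. Proof of Theorem 2-b)

We concatenate copies of Menshov's example so that each coordinate swings alternately up and down. Fix $\eta\in(0,1/10)$ and let $q\to\infty$, with $J=\lceil\ln^3q\rceil$ and $P=J^4$.

**Step 1: alternating signs with a small spectral norm.** We use the alternate-mark-inversion line code. Let $\tau_0=0$, and let $\tau_i\in\{0,1\}$ differ from $\tau_{i-1}$ with probability $\eta$, independently for $i=1,\dots,J$. The nonzero entries of the row $(\tau_i-\tau_{i-1})_{i=1}^J$ alternate between $1$ and $-1$. Its second-moment matrix $\Gamma$ has entries
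$$\Gamma_{ii}=\eta,\qquad\Gamma_{ii'}=-\eta^2(1-2\eta)^{|i-i'|-1}\quad(i\ne i').$$
The matrix with entries $(1-2\eta)^{|i-i'|}$ is positive semidefinite, so $\Gamma\preceq\big(\eta+\frac{\eta^2}{1-2\eta}\big)I$.

Let $W$ consist of $P$ independent rows of this kind. The expected squared Frobenius norm of $W^TW/P-\Gamma$ is at most $J^2/P$. We may therefore fix a realization with $\|W^TW/P-\Gamma\|\le1/J$. For large $q$,
$$\|W\|^2\le(1+2\eta)\eta P,\qquad\#\{(p,i):W_{pi}\ne0\}=\operatorname{tr}W^TW\ge(1-\eta)\eta PJ. \tag{8}$$

**Step 2: an orthogonal system.** Put $b=(1+4\eta)\pi\lambda/(2\ln q)$. Let $G$ be the matrix with columns
$$g_0=\tfrac\lambda2(1,\dots,1)^T\in\mathbb R^{Pq},\qquad g_{(i-1)q+l}=b\,W_i\otimes U_l\quad(1\le i\le J,\ 1\le l\le q).$$
By (8) and the inequality $\|u+v\|^2\le(1+1/\eta)\|u\|^2+(1+\eta)\|v\|^2$, we have $G^TG\preceq\Lambda=\operatorname{diag}(\ell_0,\ell_1,\dots,\ell_1)$, where
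$$\ell_0=(1+1/\eta)Pq\lambda^2/4,\qquad\ell_1=(1+\eta)(1+2\eta)\eta Pb^2 .$$
Append the rows of $(\Lambda-G^TG)^{1/2}$ to $G$. The resulting columns are orthogonal, with Gram matrix $\Lambda$.

Apply Lemma 5 to these columns, with $\omega=q$ and a value of $L'$ chosen below. Define $r_q=\|x^\star\|/\lambda$. Since $\ell_0=o(Jq\ell_1)$,
$$r_q^2=\frac{\ell_0+Jq\ell_1}{\lambda^2}=(1+O(\eta)+o(1))\,\frac{\pi^2}4\,\frac{\eta PJq}{\ln^2q}. \tag{9}$$
The explicit formulas also show that $\ln r_q=(\frac12+o(1))\ln q$ and $r_{q+1}/r_q\to1$.

**Step 3: the swings.** Consider a coordinate $(p,j)$ with $\eta q\le j\le(1-\eta)q$. In this coordinate, the sum $g_0+\dots+g_{(i-1)q+j}$ equals
$$\frac\lambda2+b\Big(\sum_{i'<i}W_{pi'}\Big)\sum_{l=1}^qU_{jl}+bW_{pi}\sum_{l\le j}U_{jl}.$$
The sum in parentheses is $0$ or $1$. By Lemma 6, uniformly in $p,i,j$, the middle term is $o(\lambda)$ and
$$b\sum_{l\le j}U_{jl}\ge\big(\tfrac12+2\eta-o(1)\big)\lambda .$$
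The error in Lemma 5 is also $o(\lambda)$ in this coordinate. Thus, for large $q$, this coordinate of $y^k$ is alternately above $(1+\eta)\lambda$ and below $-\eta\lambda$, once for each nonzero entry in row $p$ of $W$.

**Step 4: each swing causes a transmission.** Every step of $y$ has length at most $s=\gamma L'r_q\lambda$. At a transmission of an entry $j'$ we therefore have $\lambda\le\gamma|v_{j'}^k|\le\lambda+s$. By Definition 1, that entry of $x$ changes by $\pm\lambda$, up to an error of at most $2s$.

Part a) bounds $N$ independently of $L'$. We can thus choose $L'$ so small that $2sN\le\eta\lambda$. Every entry of every $x^k$ then lies within $\eta\lambda$ of $\lambda\mathbb Z$.

If a swing contained no transmission, Lemma 1-a) would place the corresponding entry of $x$ strictly between $\eta\lambda$ and $(1-\eta)\lambda$. This is impossible. By (8) and (9),
$$N\ge\big((1-2\eta)q-1\big)\big((1-\eta)\eta PJ-P\big)\ge(1-O(\eta)-o(1))\,\frac{16}{\pi^2}r_q^2\ln^2r_q .$$
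For a given $r$, take the largest $q$ with $r_q\le r$. Since $r_{q+1}/r_q\to1$ and $\eta$ is arbitrary, the proof is complete. ∎

## Appendix D. Proof of Theorem 3

### A. Proof of Theorem 3-a)

We claim that
$$V_M(y)\le CR\min\Big\{D,\ \sqrt M\,\ln\big(2+\min\{m,D^2/M\}\big)\Big\}. \tag{10}$$
If $d\le m$, this follows from Lemma 3 with $q\le d$.

If $m<d$, we use the usual separation into long and short variations; see, e.g., [12]. Split each $[s_a,t_a)$ into a union of whole intervals $B$ from Lemma 4 and at most two pieces, each contained in a single interval. The unions have their end points in a set of at most $Cm$ times, so Lemma 3 bounds their contribution as in (10).

For the pieces, let $\nu_{j,B}=\sum_{k\in B}|y_j^{k+1}-y_j^k|$. Minkowski's inequality and Lemma 4 give $\sum_{j,B}\nu_{j,B}^2\le6R^2$. The pieces belonging to one pair $(j,B)$ contribute at most $\nu_{j,B}$ in total, and at most $\min\{2M,Cdm\}$ pairs occur. By the Cauchy–Schwarz inequality, all pieces together contribute at most $CR\sqrt{\min\{M,dm\}}$. This proves (10).

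If $N\ge1$, Lemma 1 with $M=N$ now gives
$$N\le CrD,\qquad N\le Cr^2\ln^2\big(2+\min\{m,D^2/N\}\big).$$
Either $N\le r^2$ or $D^2/N\le(D/r)^2$. Combining these bounds with Theorem 2-a) yields $N\le C\Psi$. ∎

### B. Proof of Theorem 3-b)

The problem with $H=LI$ and $x^\star-x^0=R\chi_1$ has $N\ge1$. We may therefore assume that $r$ exceeds a large absolute constant.

Let $K=\min\{d,\ 1+\lfloor\ln\kappa/\ln10^4\rfloor\}$, so that $cD^2\le dK\le D^2$. Given an integer $q\le K$, call two powers of two $J\le P$ *admissible* if $Pq\le d$ and $Jq\le K$. The largest admissible product $PJ$ is at least $dK/(4q^2)$. Every smaller power of two is also an admissible product.

Let $W$ consist of $J$ columns of a $P\times P$ Hadamard matrix with entries $\pm1$. For $b>0$, the vectors
$$w_{(i-1)q+l}=b\,W_i\otimes U_l,$$
padded with zeros to length $d$, are orthogonal and have entries of magnitude at most $b$. Apply Lemma 5 with $\omega=100$ and $L'=L$. Then $\mu I\preceq H\preceq LI$ and $\|x^\star\|^2=b^2PJq$.

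Let $j\ge q/2$. By Lemmas 5 and 6, between the times $k_{(i-1)q}$ and $k_{(i-1)q+j}$, coordinate $(p,j)$ of $y$ moves by at least
$$b\Big(\frac{\ln(q+1)}\pi-0.08\Big)\ge\frac{b\ln(q+1)}{2\pi}. \tag{11}$$
There are at least $PJq/2$ such moves, and those in the same coordinate occupy disjoint time intervals.

**Case $r\le D$.** Take $q=\lfloor\min\{r,K,D/r\}\rfloor$ and $b=4\pi\lambda/\ln(q+1)$. The constraint $\|x^\star\|\le R$ becomes
$$PJ\le X:=\frac{r^2\ln^2(q+1)}{16\pi^2q}.$$
We have $X\ge1$, because $q\le r$ and $r$ is large. We also have $X\le CdK/q^2$, because $q\le D/r$ and $\ln^2(q+1)\le q$. Hence some admissible product lies in $[cX,X]$.

By (11) and Lemma 1-a), $N\ge PJq/2\ge cr^2\ln^2(q+1)$. Finally, $D/r\le d$ implies $q\ge c\min\{r,m,D/r\}$, so $N\ge c\Psi$.

**Case $D<r<40D$.** Use the previous case with $D$ in place of $r$.

**Case $r\ge40D$.** Take $q=1$, the largest admissible $P$ and $J$, and $b=R/\sqrt{PJ}$. Then $40\lambda\le R/D\le b\le CR/D$. Each move in (11) has size at least $b/10$, so the corresponding entry of $x$ moves by at least $b/20$.

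On the other hand, the step-size assumption gives $\|y^{k+1}-y^k\|_\infty\le2\gamma Lb\le C\lambda$. One transmission therefore changes an entry of $x$ by at most $C\lambda$. It follows that $N\ge cPJb/\lambda\ge crD$. ∎

## Appendix E. Proof of Theorem 4

### A. Proof of Theorem 4-a) and b)

Let $z^k$ be the iterates of uncompressed gradient descent, translated so that $x^\star=0$. Then $\|z^k\|\le R$, and Lemma 4 gives $\ell:=\sum_k\|z^{k+1}-z^k\|\le CR\sqrt m$. Clearly $V_M(z)\le\sqrt d\,\ell$.

The function $\phi(t)=t|t|$ satisfies
$$\tfrac12|s-t|^2\le|\phi(s)-\phi(t)|\le(|s|+|t|)\,|s-t|.$$
Using the Cauchy–Schwarz inequality twice, we get
$$V_M(z)^2\le2M\sum_{k,j}|\phi(z_j^{k+1})-\phi(z_j^k)|\le4MR\ell .$$
Under (4) we have $y=z$. Lemma 1 then gives $N\le\min\{\sqrt d\,\ell/\lambda,\ 4R\ell/\lambda^2\}$, which proves a).

In b), the virtual iterates satisfy
$$y^{k+1}=y^k-\gamma\big(\nabla f(x^k)+\nabla^2f(x^k)(y^k-x^k)\big).$$
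The expression in parentheses differs from $\nabla f(y^k)$ by at most $L_Hd\lambda^2/2\le\mu\lambda/4$. The gradient step is a $(1-\gamma\mu)$-contraction, so $\|y^k-z^k\|\le\lambda/4$ for all $k$. This gives the accuracy claim. It also gives $M\lambda\le V_M(z)+M\lambda/2$ for $M\le N$, and we conclude as in a). ∎

### B. Proof of Theorem 4-c)

Let $p$ be the largest integer with $e^{24p(p+1)}\le\kappa$. If $p<4$, then $m\le C$. It then suffices to take $f=\frac L2\|x\|^2$ and an initial point with $\lfloor r^2/9\rfloor$ entries equal to $3\lambda$. Assume from now on that $p\ge4$, so that $p$ is of order $\sqrt m$.

**Step 1: a flow that turns with little loss of norm.** With $\nu=8p$, define
$$F(s,t)=\int_0^{\pi/2}e^{\nu(\alpha-\pi/2)}\max\{0,\ s\cos\alpha-t\sin\alpha\}^2\,d\alpha .$$
This function is convex and $1$-smooth, and $\nabla F(0,t)=0$ for $t\ge0$.

For $(s,t)=\rho(\sin\varphi,\cos\varphi)$ with $0\le\varphi\le\pi/2$, we have $F=\rho^2G(\varphi)$, where
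$$G(\varphi)=e^{-\nu\pi/2}\int_0^\varphi e^{\nu(\varphi-\theta)}\sin^2\theta\,d\theta,\qquad G'=\nu G+e^{-\nu\pi/2}\sin^2\varphi .$$
The gradient flow of $F$ is $\dot\rho=-2\rho G$, $\dot\varphi=-G'$. Started at $\varphi=\pi/2$, it stays in the nonnegative quadrant and has two properties:

- Since $G'\ge\nu G$, the total decrease of $\ln\rho$ is at most $\pi/\nu$.
- Since $\dot\varphi\le-e^{-\nu\pi/2}(2\varphi/\pi)^2$, we have $\varphi\le\frac{\pi^2}4e^{\nu\pi/2}/T\le e^{-p}$ from time $T=e^{2\nu}$ on.

**Step 2: a chain of turns.** Let $\omega=e^{3\nu}$ and $\beta_i=L\omega^{-i}$, so that $\mu\le\beta_{p+1}$. On $\mathbb R^{p+1}$, the function
$$f_0(x)=\frac\mu2\|x\|^2+\sum_{i=1}^p\beta_iF(x_i,x_{i+1})$$
is $L$-smooth and $\mu$-strongly convex, with minimizer $0$. We start at $\rho_1\chi_1$ with $\rho_1=3\lambda$, and compare gradient descent with a reference path of $p$ stages.

Stage $i$ starts at $\rho_i\chi_i$. For $\lceil T/h_i\rceil$ iterations, it samples the flow of Step 1 in the coordinates $(i,i+1)$, with spacing $h_i=\gamma\beta_i\le1/\omega$. Its last point is then replaced by the vector $\rho_{i+1}\chi_{i+1}$ of the same norm. This replacement moves the point by at most $e^{-p}\rho_1$. Moreover, $\rho_i\ge e^{-\pi/8}\rho_1$ for all $i\le p+1$.

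During stage $i$, the terms of $f_0$ with index below $i$ have zero gradient on the reference path. The terms with index above $i$, together with the quadratic term, have a gradient of norm at most $3\beta_{i+1}\rho_1$. The local error of Euler's method is at most $h_i^2\rho_1$. Hence a gradient step from one sample misses the next by at most $4h_i\rho_1/\omega$.

The gradient step is nonexpansive, so these errors at most add up. The distance between gradient descent and the reference path never exceeds
$$p\,(8T/\omega+e^{-p})\rho_1=p\,(8e^{-8p}+e^{-p})\rho_1\le\rho_1/12 .$$
Each of the coordinates $2,\dots,p+1$ of $y$ thus starts at zero and reaches at least $(e^{-\pi/8}-1/12)\rho_1>\lambda$. By Lemma 1-a), each of them is transmitted. The separable sum of $\lfloor r^2/9\rfloor$ copies of $f_0$ gives $N\ge p\lfloor r^2/9\rfloor$. ∎

## Appendix F. Proof of Theorem 5

Let $A=I-\gamma H$, $u_i^k=-\gamma e_i^k$ and $\beta_i=x_i^\star-x^\star$. A bar denotes the average over the workers, so $\bar\beta=0$. Averaging (5) shows that $y^k=x^k+\bar u^k$ satisfies (3). Moreover,
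$$-\gamma v_i^k=u_i^k-\gamma H(u_i^k-\bar u^k-\beta_i)+y^{k+1}-y^k . \tag{12}$$
The assumption on $r$ reads $\|x^0-x^\star\|^2+\frac1n\sum_i\|\beta_i\|^2\le r^2\lambda^2$.

### A. Proof of Theorem 5-a)

Let $\hat x^k$ be the iterates of the single-sender method of Theorem 2 for $f$, started at $x^0$, with the hard threshold $\Delta/24$. They satisfy $\|\hat x^k-y^k\|_\infty\le\lambda/24$ and use $\hat N\le Cr^2\ln^2r$ transmissions. Define
$$o_i^k=\beta_i+y^k-\hat x^k,\qquad s_i^k=u_i^k-o_i^k,\qquad t_i^k=\bar s^k+A(s_i^k-\bar s^k).$$
Then $\|o_i^k\|_\infty\le\lambda/6$ and $s_i^0=-\beta_i$. Since $\|A\|\le1$, we have $\sum_i\|t_i^k\|^2\le\sum_i\|s_i^k\|^2$. Equation (12) becomes
$$-\gamma v_i^k-o_i^{k+1}=t_i^k+\hat x^{k+1}-\hat x^k .$$

Call a pair $(j,k)$ *exceptional* if $\hat x_j^{k+1}\ne\hat x_j^k$. There are $\hat N$ such pairs, and for them we use the bound $|[s_i^{k+1}]_j|\le7\lambda/6$. For every other pair there are two possibilities:

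- If worker $i$ does not transmit entry $j$, then $[s_i^{k+1}]_j=[t_i^k]_j$.
- If it does, then $|[t_i^k]_j|\ge5\lambda/6$ and $|[s_i^{k+1}]_j|\le2\lambda/3$. The square of this entry drops by at least $\lambda^2/4$.

Let $N'$ count the transmissions at non-exceptional pairs. Telescoping $\sum_i\|s_i^k\|^2$ over $k$ gives
$$\frac{\lambda^2}4N'\le\sum_i\|\beta_i\|^2+\frac{49}{36}\lambda^2n\hat N .$$
Therefore $N\le N'+n\hat N\le4nr^2+7n\hat N\le Cnr^2\ln^2r$. ∎

### B. Proof of Theorem 5-b)

If $N<\infty$, then eventually $x^k=x$ is constant and $u_i^{k+1}=Au_i^k-\gamma H(x-x_i^\star)$. Since $H\succ0$, it follows that $u_i^k\to x_i^\star-x$. Hence $\|x_i^\star-x\|_\infty\le\lambda$ for all $i$. Averaging gives $\|x^\star-x\|_\infty\le\lambda$, and so $\zeta\le2\lambda$. ∎
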